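# Event-Triggered Safe Exploration with Lipschitz Barriers: Randomization Reduces the Worst-Case Clearance Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety filters can be learned online from point evaluations of a barrier function, but existing guarantees need the barrier to be smooth on the scale of one sampling step. We study how much clearance from the unsafe set is needed when the barrier is only Lipschitz. We consider unknown control-affine systems with $m$ inputs and bounded Lipschitz dynamics. Near the boundary, on regions of known size, some unknown constant input increases the barrier at normalized rate $\gamma$. Clearance is measured in units of the largest displacement per sample. We prove that every deterministic controller, including structured orthogonal exploration, needs a worst-case clearance of at least $\frac12\gamma^2(48\gamma)^{-m}-\gamma$ for $\gamma\le1/48$. This holds even with known dynamics and exact barrier gradients at the samples. We then construct a randomized controller that, under an explicit condition on the sampling time, is safe for all time with high probability at a clearance polynomial in $m$ and $\log(1/\gamma)$. It learns from the times between trigger events and never estimates a barrier derivative. Finally, for $m\ge4$, small $\gamma$ and readings of finite accuracy, every controller needs clearance $\Omega(m^2\log(1/\gamma))$.

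## 1 Introduction

A robot in an unknown environment often observes its safety constraint through a single number, such as the distance to the nearest obstacle or the height above terrain. Control barrier functions (CBFs) turn such a number into a safety filter through its derivative along the dynamics (Ames et al., 2017). When this derivative is unknown, it must be learned while the system moves. However, measured distances are often irregular. They have kinks where the nearest obstacle changes, and they reproduce the roughness of a surface.

**Related Work.** Castañeda et al. (2025), Lederer et al. (2026) and Capone et al. (2025) keep Gaussian process (GP) safety filters feasible, or restore their feasibility, by event-triggered exploration. Mesbah & Verginis (2026) use Lipschitz bounds on the dynamics in place of a GP. These works assume a known differentiable barrier. Nonsmooth barriers are well understood when the barrier and dynamics are known (Glotfelter et al., 2017).

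Our starting point is Anonymous (2027), which allows the barrier to be accessed through point evaluations. At each trigger, its controller applies a deterministic sweep of $m$ inputs around a safe direction. Its guarantees need known reproducing kernel Hilbert space (RKHS) norm bounds for the residual barrier derivative, and a sampling time over which that derivative barely changes. We ask how far this regularity can be weakened.

Several of our ideas come from optimization. Lee & Valiant (2016) minimize star-convex functions with an ellipsoid method applied to a Gaussian-blurred logarithm. We borrow this strategy. Their objective is fixed or drawn independently from a fixed distribution, whereas ours changes with the state. We therefore use one-sample quadratic updates in the spirit of Lattimore & György (2023) and Fokkema et al. (2024). Determinism is known to be costly in nonsmooth nonconvex optimization (Jordan et al., 2023; Kornowski, 2026), and our first lower bound uses a resisting oracle, as is standard there. Those results concern stationary points and freely placed queries. Our second lower bound is a variant of the van Trees method (Gill & Levit, 1995), on an instance resembling the vanishing-noise bandits of Lumbreras & Tomamichel (2024). The information carried by event times has been used for communication (Khojasteh et al., 2020) and for detecting model errors (Solowjow & Trimpe, 2020).

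**Contributions.** For Lipschitz barriers of relative degree one, under the assumptions of Section 2, we obtain the following results.

1. The optimal deterministic clearance is exponential in $m$. For fixed $m$ and sufficiently fast sampling, its exponent in $1/\gamma$ lies between $m-2$ and $m$. Hence, no deterministic redesign of the exploration sweep extends efficiently to this class.
2. The reciprocal of the time until the barrier falls below a rising line is, on a short horizon, star-convex in the held input. This holds however rough the barrier is.
3. Using this property, a randomized event-triggered controller attains a clearance polynomial in $m$ and $\log(1/\gamma)$ over an infinite horizon, without any kernel assumption.
4. Both dependencies are necessary when $m\ge4$, the margin is small and readings have finite accuracy.

To our knowledge, no polynomial clearance guarantee was previously available for this class. Section 2 defines the problem, Section 3 describes the controller, and Section 4 states the guarantees. All proofs are in Appendix A.

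## 2 Problem Formulation

We consider the system
$$\dot x=F_u(x):=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U=\{u\in\mathbb R^m:\|u\|\le1\},$$
with $m\ge2$ and safe set $\{h\ge0\}$. The functions $f$, $G$ and $h$ are unknown. Inputs are held constant between the sampling times $kT_s$.

**Assumption 1 (Point-Wise Data).** The barrier $h$ is 1-Lipschitz. For every $u\in\mathcal U$, the field $F_u$ is $L$-Lipschitz and bounded in norm by $\Delta$. At each sampling time $t$, the controller receives $x(t)$ and a reading $\hat h(t)$ with
$$|\hat h(t)-h(x(t))|\le\rho:=\Delta T_s .$$

The reading errors may depend arbitrarily on the past. The length $\rho$ bounds the displacement in one step and is our unit of clearance.

**Assumption 2 (Locally Robust Feasibility).** A partition of $\mathbb R^n$ into cells is given, and at most $P$ cells meet the layer $\mathcal L=\{0\le h\le r\}$. Each such cell has an unknown input $u^\star\in\mathcal U$ with
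$$\nabla h(x)^\top F_{u^\star}(x)\ge\theta>0$$
for almost every $x$ within distance $r$ of the cell's intersection with $\mathcal L$.

The constants $L,\Delta,P,r,\theta$ are known, and we write $\gamma=\theta/\Delta\in(0,1]$. For a continuously differentiable barrier with a compact safe set, the robust feasibility assumption of Anonymous (2027) implies Assumption 2 by uniform continuity, with half the margin, small $r$ and small cells. However, Assumption 2 only asks that one good input remain good over distance $r$. The gradient of $h$ may jump or oscillate on arbitrarily small scales.

**Problem Setting:** A controller has *clearance $d$ at confidence $1-\delta$* if, for every instance satisfying Assumptions 1 and 2 and every initial state with $h(x(0))\ge d$, it keeps $h(x(t))\ge0$ for all $t\ge0$ with probability at least $1-\delta$. We seek the smallest such $d$.

## 3 Randomized Exploration from Inter-Event Times

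### 3.1 Inter-Event Times as Training Labels

Our controller applies an arbitrary nominal input whenever $\hat h\ge d$. An *intervention* starts when a reading falls below $d$ and ends at the first reading of at least $d$. We set $\bar T=2d/\theta$ and require
$$\frac{4d}{\gamma}\le\min\Big\{r,\ \frac{\theta}{12L}\Big\}. \tag{1}$$
Since $d$ will be a multiple of $\rho$, this is an upper bound on $T_s$.

An intervention consists of *rounds*. A round with input $u$ and threshold $a>0$, started at time $t$, holds $u$ until it is triggered or the intervention ends. It is triggered at the first sampling time $t+\tau$ with $0<\tau<\bar T$ and
$$\hat h(t+\tau)-\hat h(t)\le\tfrac\theta2\tau-a-2\rho . \tag{2}$$
Its label is then $\hat\ell=\log(\bar T/\tau)$.

To see why this label is informative, suppose that the dynamics are constant. Holding $\frac12(u+u^\star)$ for time $2\tau$ leads to the same state as holding $u$ for time $\tau$ and then $u^\star$ for time $\tau$. The second leg raises $h$ faster than the line in (2) rises. Thus, up to sampling errors, halving the distance to $u^\star$ at least doubles the inter-event time. Lemma 1 proves this for nonlinear dynamics.

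### 3.2 Event-Triggered Learning with Ellipsoids

For a sufficiently large absolute constant $C$, define
$$
\begin{aligned}
&H=m\log\tfrac9\gamma+\log\tfrac P\delta,\qquad \Lambda=C\log\tfrac H\gamma,\qquad M=m\Lambda^2,\qquad \eta=\tfrac1{CM^3H},\\
&N=\lceil8\Lambda/\eta\rceil,\qquad A=200M\rho,\qquad d=3(N+2)A,\qquad \sigma=\tfrac1{m\sqrt\Lambda},\qquad\varepsilon=\tfrac\gamma{16}.
\end{aligned}\tag{3}
$$
The learner maintains an ellipsoid $\{w+By:\|y\|\le1\}$ of candidate inputs. Given a quadratic $q(y)=\alpha+b^\top y+y^\top Qy$ with symmetric $Q$, it replaces the constraint $1-\|y\|^2\ge0$ by $1-\|y\|^2+\eta q(y)\ge0$. Explicitly,
$$
\begin{aligned}
&W=I-\eta Q,\qquad y_0=\tfrac\eta2W^{-1}b,\qquad \mu=1+\eta\alpha+y_0^\top Wy_0,\\
&(w,B)\leftarrow\big(w+By_0,\ \sqrt\mu\,BW^{-1/2}\big).
\end{aligned}\tag{4}
$$
Labels enter through the quadratic
$$D_z(y)=\|z\|^2-m+c_z\,z^\top y+m\big(\|y\|^2-(z^\top y)^2\big),\qquad c_z=\frac{\|z\|^2-m-1}{\sqrt\Lambda}-m\sqrt\Lambda. \tag{5}$$
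Finally, fix an ordered $\gamma/4$-net $\mathcal N\subset\mathcal U$ with at most $(9/\gamma)^m$ points. Each cell stores a pointer into $\mathcal N$, initially at the first point.

> **Algorithm 1: One intervention** (stop as soon as $\hat h\ge d$)
>
> 1. Run a round with threshold $A$ and the net point of the cell in which the intervention starts. If it is triggered, advance that cell's pointer and set $w=0$, $B=\sqrt2I$.
> 2. Repeat the following *step* $N$ times.
>    - Compute $\beta=\|w\|^2+\|B\|_F^2/m$.
>    - If $\beta>2$, set $q(y)=\frac12+(1-\|w+By\|^2)/(\beta-1)$.
>    - If $\beta\le2$, draw a standard Gaussian $z\in\mathbb R^m$ conditioned on $\|z\|^2\le m\Lambda$, and an independent uniform $a\in[A,2A]$. Let $u=w+\sigma Bz$.
>      - If $u\in\mathcal U$, run a round with $(u,a)$ and take its label $\hat\ell$ when it is triggered.
>      - If $u\notin\mathcal U$, run no round and set $\hat\ell=\Lambda+\log(1+(\|u\|-1)/\varepsilon)$.
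>      - Set $q=\hat\ell D_z-\frac12$.
>    - Update $(w,B)$ by (4).
>
> If the net or the $N$ steps are exhausted, apply $u=0$.

Line 2 returns the system to the interior after few triggers. Line 1 ensures that line 2 is needed only finitely often, which allows a guarantee over an infinite horizon.

## 4 Theoretical Guarantees

### 4.1 Closed-Loop Safety with Polynomial Clearance

**Theorem 1 (Probabilistic Safety).** *There is an absolute constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and suppose that the parameters (3) satisfy (1). Then, for every nominal policy, Algorithm 1 has clearance*
$$d=O\big(m^4H\log^9(H/\gamma)\big)\,\rho$$
*at confidence $1-\delta$. On the same event, each intervention lasts at most $2d/\theta$ and contains at most $N=O(m^3H\log^7(H/\gamma))$ triggers. The total number of triggers is at most $P(9/\gamma)^mN$.*

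The ratio $d/\rho$ is polynomial in $m$, $\log(1/\gamma)$ and $\log(P/\delta)$. Condition (1) is therefore met by a sampling frequency polynomial in $m$, $1/\gamma$, $\log(P/\delta)$, $L$ and $\Delta/r$. No modulus of continuity of $\nabla h$ is needed.

### 4.2 Lower Bounds on the Clearance

Both lower bounds use the known system $\dot x=\frac\Delta2(1,u)$ on $\mathbb R^{m+1}$ and a single input $u^\star$ that works everywhere. They therefore hold for all values of $L$, $P$ and $r$.

**Theorem 2 (Deterministic Exploration).** *Let $\gamma\le1/48$. Every deterministic controller with clearance $d$ satisfies*
$$d\ge\big(\tfrac12\gamma^2(48\gamma)^{-m}-\gamma\big)\rho .$$
*This remains true if $h$ is infinitely differentiable and the controller receives its exact value and all its derivatives at every sampled state. Conversely, a deterministic controller attains $d=8(9/\gamma)^m\rho$ whenever this $d$ satisfies (1).*

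The lower bound covers structured sweeps, single-point exploration and upper-confidence-bound exploration, when they are run with noise-free labels and access $h$ only at sampled states. It is consistent with Anonymous (2027), because the hard barrier violates that paper's sampling condition. It shows that once such a condition is dropped, a deterministic method needs an exponentially high sampling frequency to attain a prescribed clearance.

**Theorem 3 (Randomized Exploration).** *There are absolute constants $c,\gamma_0>0$ with the following property. If $m\ge4$ and $\gamma\le\gamma_0m^{-8}$, every controller with clearance $d$ at confidence $1/2$ satisfies*
$$d\ge c\,m^2\log(1/\gamma)\,\rho .$$

Unlike Theorem 2, this bound uses the reading errors allowed by Assumption 1.

Take $P=1$, $\delta=1/2$, the regime of Theorem 3, and $T_s$ small enough for (1). With $E=m\log(1/\gamma)$, the optimal clearance is then $e^{\Theta(E)}\rho$ for deterministic controllers and $E^{\Theta(1)}\rho$ for randomized ones.

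## 5 Conclusion and Open Problems

Event-triggered exploration can keep a system safe without any smoothness of the barrier, provided that good inputs persist over a known distance. Deterministic exploration then needs exponential clearance. Random inputs combined with inter-event times need only polynomial clearance.

**Limitations and Open Problems.** Theorem 1 keeps the state safe when it starts at clearance $d$. Unlike the smooth-case guarantee of Anonymous (2027), it does not enforce the CBF inequality during exploration. Its constants are large, and we make no claim of practical performance. The optimal power of $m$ remains open, as our bounds give $2$ and $5$ up to logarithms. The trigger bound is polynomial per intervention but exponential over the infinite horizon. The hard barriers model height above rough terrain and are not Euclidean distance functions, for which better deterministic bounds may exist. Higher relative degree is also open.

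## A Proofs for Theoretical Guarantees

### A.1 Geometry of Inter-Event Times

Assume (1). Fix an intervention that starts at time $t_0$ in a state $x_0\in\mathcal L$, and let $u^\star$ belong to its cell. Consider a round that starts before $t_0+\bar T$ in state $x$. Let $X_u$ be the trajectory from $x$ under the constant input $u\in\mathcal U$, and define
$$g_u(t)=h(X_u(t))-h(x)-\tfrac\theta2t,\qquad \tau_a(u)=\inf\{t\ge0:g_u(t)\le-a\},\qquad \ell_a(u)=\Big(\log\frac{\bar T}{\tau_a(u)}\Big)_+ .$$
The function $g_u$ is $\frac32\Delta$-Lipschitz.

**Lemma 1 (Contraction Toward Good Inputs).** *Let $v\in\mathcal U$ satisfy $\|v-u^\star\|\le\gamma/4$. Then $g_v\ge0$ on $[0,\bar T]$. Moreover, for all $u\in\mathcal U$, $a>0$ and $\lambda\in(0,1]$,*
$$\ell_a\big(v+\lambda(u-v)\big)\le\big(\ell_a(u)-\log\tfrac1\lambda\big)_+ . \tag{6}$$

*Proof.* For a duration $\bar T$, all trajectories from $x$ stay in the ball $\mathcal B$ around $x_0$ of radius $2\Delta\bar T=4d/\gamma$. Let $F^\star=F_{u^\star}(x_0)$. By (1) and Assumption 2, $\nabla h^\top F^\star\ge11\theta/12$ almost everywhere on $\mathcal B$. Since $\|\nabla h\|\le1$, every $\xi$ with $\|\xi-F^\star\|\le5\theta/12$ satisfies $\nabla h^\top\xi\ge\theta/2$ almost everywhere on $\mathcal B$. For such $\xi$, Fubini's theorem and continuity give
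$$h(x'+s\xi)\ge h(x')+s\theta/2\qquad\text{whenever } s\ge0 \text{ and } x',x'+s\xi\in\mathcal B. \tag{7}$$
The identity $Gu=(F_u-F_{-u})/2$ implies $\|G\|\le\Delta$. Hence $\|F_v-F^\star\|\le\theta/4+\theta/12=\theta/3$ on $\mathcal B$. Applying (7) to the average velocity of $X_v$ proves $g_v\ge0$.

For (6), let $\lambda<1$, $u_\lambda=v+\lambda(u-v)$, $\chi=1/\lambda-1$, and $Y(t)=X_{u_\lambda}(t/\lambda)$ for $t\le\lambda\bar T$. Since the system is control-affine,
$$\dot Y=F_u(Y)+\chi F_v(Y).$$
By (1), $L\Delta\bar T\le\theta/24$. Gronwall's inequality gives $\|Y(t)-X_u(t)\|\le\chi\Delta te^{Lt}\le2\chi\Delta t$. Therefore
$$\Big\|Y(t)-X_u(t)-\chi\int_0^tF_v(Y(s))\,ds\Big\|\le L\chi\Delta t^2\le\chi t\,\theta/24 .$$
Thus $Y(t)-X_u(t)=\chi t\,\xi$ for some $\xi$ with $\|\xi-F^\star\|\le\theta/3+\theta/24$. Since $\chi t=t/\lambda-t$, inequality (7) yields $g_{u_\lambda}(t/\lambda)\ge g_u(t)$. If $\tau_a(u_\lambda)<\bar T$, it follows that $\tau_a(u)\le\lambda\tau_a(u_\lambda)$, which gives (6). Otherwise, the left side of (6) is zero. □

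For the analysis, continue a round hypothetically with exact readings if the end of the intervention cuts it short. Set $\hat\ell=0$ if the continued round is never triggered.

**Lemma 2 (Sampled Labels).** *Every round satisfies $\ell_{a+6\rho}(u)\le\hat\ell\le\ell_a(u)$. Moreover, $g_u\ge-a-6\rho$ up to the trigger, or up to $\bar T$ if there is none.*

*Proof.* At a sampling time, (2) implies $g_u(\tau)\le-a$ and is implied by $g_u(\tau)\le-a-4\rho$. The first fact gives $\hat\ell\le\ell_a(u)$. Within one sampling period, $g_u$ changes by at most $3\rho/2$. Hence, if $g_u$ reaches $-a-6\rho$ by time $\bar T$, then (2) already holds at the preceding sample. This proves the other two claims. □

### A.2 Expected Effect of a Label

We have $H\ge\max\{2m,\log(1/\gamma)\}$, so $C\log(2m)\le\Lambda\le2CH$. For large $C$, (3) therefore gives $N+2\le(CH)^{11}$. For $a\ge A$ we have $\tau_a\ge2A/(3\Delta)$. Consequently, for large $C$,
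$$\ell_a(u)\le\log\big(9(N+2)/\gamma\big)\le\Lambda\qquad(u\in\mathcal U,\ a\ge A). \tag{8}$$
Extend $\ell_a$ to $u\notin\mathcal U$ by the label $\Lambda+\log(1+(\|u\|-1)/\varepsilon)$ of Algorithm 1. Let $\mathcal K$ be the closed ball of radius $\varepsilon$ around $(1-2\varepsilon)u^\star$. Its points satisfy $\|v\|\le1-\varepsilon$ and $\|v-u^\star\|\le\gamma/4$.

**Lemma 3 (Extension).** *For $a\ge A$ and $v\in\mathcal K$, inequality (6) holds for all $u\in\mathbb R^m$.*

*Proof.* Let $u\notin\mathcal U$. The convex function $\psi(u)=\|u\|-1+\varepsilon$ satisfies $\psi(v)\le0$, so $\psi(u_\lambda)\le\lambda\psi(u)$. This proves (6) if $u_\lambda\notin\mathcal U$. Otherwise, choose $\lambda_0\in[\lambda,1)$ with $\|u_{\lambda_0}\|=1$. Then $\varepsilon\le\lambda_0\psi(u)$, and (8) gives
$$\ell_a(u_{\lambda_0})\le\Lambda\le\ell_a(u)-\log(1/\lambda_0).$$
Now apply Lemma 1 to $u_{\lambda_0}$ with factor $\lambda/\lambda_0$. □

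**Lemma 4 (Positive Drift at Good Inputs).** *Consider a step with $\beta\le2$ that starts before $t_0+\bar T$. Let $v=w+By\in\mathcal K$ with $\|y\|\le1$, and define*
$$Z=\hat\ell D_z(y)+\tfrac12-\mathbf 1\{\hat\ell>0\}.$$
*There is an absolute constant $c_0\in(0,1)$ such that, for all large $C$ and $\nu=c_0/M^2$, we have $\mathbb E\,e^{-\nu(Z-1/8)}\le1$ conditionally on the past.*

*Proof.* We first show that $\mathbb EZ\ge1/4$.

*Integration by parts.* Fix $a$ and write $\ell(z)=\ell_a(w+\sigma Bz)$. Since $\beta\le2$, we have $\|w+\sigma Bz\|\le\sqrt2+\sqrt{2/(m\Lambda)}\,\|z\|$. Hence $\ell(z)\le2\Lambda+\|z\|$ everywhere, and $\ell\le2\Lambda$ on $\mathcal G=\{\|z\|^2\le m\Lambda\}$.

Let $\varphi$ be the standard Gaussian density, and put
$$\zeta=z^\top y,\qquad \omega(z)=\big(1+\zeta/\sqrt\Lambda\big)_+\,\varphi(z),\qquad z_v=y/\sigma .$$
For $t>0$, Lemma 3 gives $\ell(z)-\ell(z_v+e^{-t}(z-z_v))\ge\min\{\ell(z),t\}$. We integrate against $\omega/t$ and change variables to obtain
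$$\int\ell(z)\,\frac{\omega(z)-e^{mt}\omega(z_v+e^t(z-z_v))}{t}\,dz\ \ge\ \int\min\{\ell/t,1\}\,\omega\,dz .$$
The function $\omega$ is Lipschitz, and both $\omega$ and its gradient have Gaussian decay. As $t\downarrow0$, dominated convergence yields
$$\int\ell\,\operatorname{div}\big((z_v-z)\omega\big)\,dz\ge\int_{\{\ell>0\}}\omega\,dz .$$
The divergence vanishes where $\zeta<-\sqrt\Lambda$. Where $\zeta>-\sqrt\Lambda$, it equals $\varphi(z)$ times
$$\Big(1+\frac\zeta{\sqrt\Lambda}\Big)\big(\|z\|^2-m-m\sqrt\Lambda\,\zeta\big)+m\|y\|^2-\frac\zeta{\sqrt\Lambda}=D_z(y).$$
Write $\mathbb E_0$ and $\mathbb P_0$ for the unconditioned Gaussian law. Since $\mathbb E_0|\zeta|\le1$, we obtain
$$\mathbb E_0\big[\ell D_z(y)\mathbf 1\{\zeta>-\sqrt\Lambda\}\big]\ge\mathbb P_0(\ell>0)-\Lambda^{-1/2}. \tag{9}$$

*Truncation.* Chernoff bounds give $\mathbb P_0(\mathcal G^c)+\mathbb P_0(\zeta\le-\sqrt\Lambda)\le3e^{-\Lambda/2}$. Gaussian moment bounds give $(\mathbb E_0[\ell^2D_z(y)^2])^{1/2}=O(M^2)$. By Cauchy–Schwarz, replacing the indicator in (9) by $\mathbf 1_{\mathcal G}$ changes the left side by $O(M^2e^{-\Lambda/4})$. Since $\Lambda\ge C\log(2m)$, this error plus $\Lambda^{-1/2}$ is at most $1/16$ for large $C$. Using $\mathbb P_0(\mathcal G)\ge1/2$, we conclude that
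$$\mathbb E_0\big[\ell D_z(y)-\mathbf 1\{\ell>0\}\,\big|\,\mathcal G\big]\ge-\tfrac18 . \tag{10}$$

*Sampling and reading errors.* On $\mathcal G$ we have $|c_z|\le2m\sqrt\Lambda$, so
$$|D_z(y)|\le m(\sqrt\Lambda+|\zeta|)^2\le2m(\Lambda+\zeta^2). \tag{11}$$
In particular, $\mathbb E|D_z(y)|\le4m\Lambda$. For fixed $u\in\mathcal U$, Lemma 2 and (8) give
$$\mathbb E\,|\ell_a(u)-\hat\ell|\le\frac1A\int_A^{2A}\big(\ell_a(u)-\ell_{a+6\rho}(u)\big)\,da\le\frac{6\rho\Lambda}A .$$
For $u\notin\mathcal U$ there is no error. We average (10) over $a$. Replacing $\ell D_z(y)$ by $\hat\ell D_z(y)$ costs at most $24M\rho/A\le1/8$, and $\mathbf 1\{\hat\ell>0\}\le\mathbf 1\{\ell>0\}$. Hence $\mathbb EZ\ge1/4$.

*Exponential moment.* By (11), $Z'=Z-1/8$ satisfies $|Z'|\le5M(1+\zeta^2)$. For $\nu\le1/(20M)$, it follows that
$$\mathbb Ee^{-\nu Z'}\le1-\nu/8+\nu^2\,\mathbb E\big[Z'^2e^{\nu|Z'|}\big]\le1-\nu/8+O(\nu^2M^2).$$
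The implied constant does not depend on $C$, so a small absolute $c_0$ suffices. □

### A.3 Number of Learning Steps

**Lemma 5 (Volume Reduction).** *For large $C$, every update (4) is well defined, has $0<\mu\le1+5\eta M$, and multiplies $|\det B|$ by at most $e^{-m\eta/8}$. If a point has coordinates $y$ before the update and $y'$ after it, then*
$$\mu(1-\|y'\|^2)=1-\|y\|^2+\eta q(y). \tag{12}$$

*Proof.* Both choices of $q$ satisfy
$$\alpha+\frac{\operatorname{tr}Q}m=-\frac12,\qquad|\alpha|\le4M,\qquad\|b\|\le4\sqrt m\,M,\qquad\|Q\|_F\le4mM .$$
If $\beta\le2$, then $\alpha=\hat\ell(\|z\|^2-m)-\frac12$, $b=\hat\ell c_zz$ and $Q=\hat\ell m(I-zz^\top)$, and we use $\hat\ell\le2\Lambda$ and $z\in\mathcal G$. If $\beta>2$, the identity follows from the definition of $\beta$, and $|\alpha|\le3/2$, $\|b\|\le2\sqrt m$, $\|Q\|_F\le2m$.

Since $\eta\le1/(96mM^2)$, we have $\|\eta Q\|\le1/2$ and
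$$0<1+\eta\alpha\le\mu\le1+\eta\alpha+8\eta^2mM^2\le1+5\eta M .$$
Completing the square gives (12). Using $-\log(1-s)\le s+s^2$ for $|s|\le1/2$, the change in $\log|\det B|$ is
$$\frac m2\log\mu-\frac12\log\det W\le\frac{m\eta}2\Big(\alpha+\frac{\operatorname{tr}Q}m\Big)+12\eta^2m^2M^2\le-\frac{m\eta}8 .\qquad\square$$

We say that a run of line 2 *fails* if it completes $N$ updates in steps that all start before $t_0+\bar T$.

**Proposition 1 (Termination).** *For large $C$ and $x_0\in\mathcal L$, a run fails with probability at most $e^{-H}$, conditionally on the past.*

*Proof.* Fix $v\in\mathcal K$ and let $S=1-\|B^{-1}(v-w)\|^2$. Initially $S\ge1/2$. We consider only steps that start before $t_0+\bar T$, and call $v$ *lost* once $S<0$. While the run continues and $v$ is not lost, set $\Phi=e^{-\nu S/\eta}$. If $v$ is lost, freeze $\Phi=1$. If the run or the time window ends first, freeze $\Phi=0$.

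In a step with $\beta\le2$, take $Z$ from Lemma 4. In a step with $\beta>2$, take $Z=q(y)$, which is at least $1/2$ because $v\in\mathcal U$. In both cases $\mathbb Ee^{-\nu(Z-1/8)}\le1$, and $Z=q(y)$ whenever an update occurs.

Let $S_0=1/(40M)$. If an update occurs and $S+\eta Z\ge0$, then (12) gives
$$S'\ge\frac{\min\{S+\eta Z,S_0\}}{1+5\eta M}\ge\min\{S+\eta Z,S_0\}-\frac\eta8 .$$
Therefore
$$\Phi'\le\Phi\,e^{-\nu(Z-1/8)}+2e^{-\nu S_0/\eta}.$$
This inequality also holds when $v$ is lost in this step, since its first term then exceeds one. It holds trivially when $\Phi'=0$. Since $\nu S_0/\eta=c_0CH/40$, taking expectations shows that $v$ is lost within $N$ steps with probability at most $(2N+1)e^{-c_0CH/40}$.

Apply this bound to the $2m$ points obtained by moving the center of $\mathcal K$ by $\pm\varepsilon$ along each coordinate axis. As $N\le(CH)^{11}$, the probability of losing any of them is at most $e^{-H}$ for large $C$. If none is lost, the ellipsoid contains their convex hull, and hence a ball of radius $\varepsilon/\sqrt m$. After $N$ updates, however, Lemma 5 gives
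$$|\det B|^{1/m}\le\sqrt2\,e^{-\Lambda}<\varepsilon/\sqrt m .$$
Thus a failing run must lose one of these points. □

### A.4 Probabilistic Safety

*Proof of Theorem 1.* Outside interventions, $h\ge d-2\rho$. At the start of an intervention, $d-2\rho\le h(x_0)<d+\rho\le r$, so $x_0\in\mathcal L$.

By Lemmas 1 and 2, a net point within distance $\gamma/4$ of the cell's input $u^\star$ is never triggered. No pointer can pass such a point. Hence line 2 is started at most $P(9/\gamma)^m$ times. By Proposition 1, with probability at least $1-P(9/\gamma)^me^{-H}=1-\delta$, no run fails.

On this event, at most $N+1$ rounds of an intervention start before $t_0+\bar T$, and at most $N$ of them are triggered. While the intervention lasts and $t\le t_0+\bar T$, Lemma 2 gives
$$h(x(t))\ge d-2\rho-(N+1)(2A+6\rho)+\tfrac\theta2(t-t_0)\ge2\rho+\tfrac\theta2(t-t_0). \tag{13}$$
Thus the state is safe. If the intervention reaches the last sampling time in $[t_0,t_0+\bar T]$, then (13) gives $h\ge d+3\rho/2$ there, so it ends at that sample. Finally, every intervention containing a trigger advances a pointer. This gives the bound on the total number of triggers. □

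### A.5 Clearance of Deterministic Controllers

In both lower bounds we measure time in units of $T_s$ and length in units of $\rho/2$. The state is $x=(s,y)\in\mathbb R\times\mathbb R^m$, with
$$\dot s=1,\qquad\dot y=u,\qquad x(0)=0,\qquad\theta=2\gamma,\qquad\rho=2 .$$

*Proof of Theorem 2.* Let $K=\lfloor d/\theta\rfloor+1$. We show that the controller is unsafe on some instance if
$$K<\tfrac\theta4(24\theta)^{-m}. \tag{14}$$

*Simulating the controller.* At sample $k$, answer as if $h$ were equal to $d-2\theta k+\theta s$ near the current state $(k,y_k)$. The reported value is $d-\theta k$. These answers determine the inputs $u_0,\dots,u_{K-1}$ and the positions $y_0,\dots,y_K$.

*Choosing the hidden input.* For $0\le j<k\le K$, let $\bar u_{jk}=(y_k-y_j)/(k-j)$, which is an average of inputs. Call $(j,k)$ *basic* if, for some $i\ge0$, both indices are multiples of $2^i$ and $k-j<2^{i+1}/\theta$. The number of basic pairs is at most
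$$\sum_{i\ge0}\frac K{2^i}\cdot\frac2\theta=\frac{4K}\theta .$$
Any other pair has $2^i/\theta\le k-j<2^{i+1}/\theta$ for some $i\ge1$. Rounding $j$ up and $k$ down to multiples of $2^i$ gives a basic pair. The rounding removes at most a fraction $2\theta$ of the averaged inputs, so it changes the average by at most $4\theta$.

By (14), the balls of radius $12\theta$ around the basic averages have less total volume than a ball of radius $1/2$. Hence there is $u^\star$ with $\|u^\star\|\le1/2$ and $\|\bar u_{jk}-u^\star\|\ge8\theta$ for all $j<k$.

*Constructing the barrier.* The points $z_k=y_k-ku^\star$ satisfy $\|z_k-z_j\|\ge8\theta|k-j|$. Define $g=d-2\theta k$ on the ball of radius $2\theta$ around $z_k$. These balls are at distance at least $4\theta|k-j|$ from each other, so $g$ is $\frac12$-Lipschitz on their union. Extend $g$ to $\mathbb R^m$ with the same Lipschitz constant, and convolve it with a smooth probability density supported in the ball of radius $\theta$. The result $\tilde g$ is smooth, $\frac12$-Lipschitz, and equal to $d-2\theta k$ near $z_k$. Set
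$$h(s,y)=\theta s+\tilde g(y-su^\star).$$
Then $\|\nabla h\|\le\theta+\sqrt5/4\le1$ and $\nabla h^\top(1,u^\star)=\theta$ everywhere, so both assumptions hold. Near every sampled state, $h$ agrees with the simulated answer. The controller therefore follows the simulated trajectory, which has $h(x(0))=d$ and $h(x(K))=d-\theta K<0$.

A controller with clearance $d$ must thus violate (14). This gives $d\ge\gamma^2(48\gamma)^{-m}-2\gamma$ in units of $\rho/2$, as claimed.

*Upper bound.* Return to the original units, and let $J=(9/\gamma)^m$ and $d=8J\rho$. In each intervention, run rounds with threshold $a=\rho$ through the points of $\mathcal N$ in order. By Lemmas 1 and 2, at most $J$ rounds start before $t_0+\bar T$, and $g_u\ge-7\rho$ in each. Since $d-2\rho-7J\rho\ge2\rho$, the final bound in (13) holds. Safety follows as in Section A.4. □

### A.6 Clearance of Randomized Controllers

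We use Hardy's inequality: for $p\ge3$, $\xi_0\in\mathbb R^p$ and every compactly supported Lipschitz function $\phi$ on $\mathbb R^p$,
$$\frac{(p-2)^2}4\int\frac{\phi(\xi)^2}{\|\xi-\xi_0\|^2}\,d\xi\le\int\|\nabla\phi\|^2\,d\xi .$$

*Proof of Theorem 3.* We use the units of Section A.5. Put
$$p=m-1,\qquad\lambda=\sqrt\gamma,\qquad K=\lceil1/\gamma\rceil,\qquad J=\frac{p^2\log(1/\gamma)}{28800}.$$
Choose $\gamma_0$ small enough that $J\ge40$. Suppose that $d<J/4$.

*A random experiment.* Let $\xi\in\mathbb R^p$ have independent coordinates with density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$, where $b=1/(2\sqrt p)$. Then $\|\xi\|\le1/2$, and the trace of the Fisher information of this prior is $p\pi^2/b^2\le40p^2$. Set
$$u^\star=\big(\xi,\sqrt{1-\|\xi\|^2}\big),\qquad\zeta=s-y^\top u^\star .$$
During step $k$, the quantity $\zeta$ increases by
$$e_k=1-u_k^\top u^\star\ge\tfrac12\|u_k-u^\star\|^2 .$$
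Let $\Pi$ be an independent Poisson counting process of intensity $\lambda$. At sample $k$, give the controller the reading $d+\theta k-\Pi(\zeta(k))$. Given $\xi$ and the past, the count $o_k$ revealed by step $k$ is Poisson with mean $\lambda e_k$.

*The controller cannot stop $\zeta$ from growing.* Fix the controller's random seed. The counts $o=(o_0,\dots,o_{k-1})$ then determine $u_0,\dots,u_k$. The Jacobian of $\xi\mapsto u^\star$ has squared norm at most $4/3$, and its range is orthogonal to $u^\star$. Hence
$$\|\nabla_\xi e_i\|^2\le\tfrac43\|u_i-u^\star\|^2\le3e_i .$$
Let $\pi_o(\xi)$ be the joint density of $(\xi,o)$. Its score $\nabla_\xi\log\pi_o$ is the prior score plus $\sum_{i<k}(o_i/e_i-\lambda)\nabla_\xi e_i$. Given $\xi$, these summands are martingale differences with second moments at most $3\lambda$. Thus
$$\mathbb E\|\nabla_\xi\log\pi_o\|^2\le40p^2+3\lambda k .$$
Each $\sqrt{e_i}$ is Lipschitz on the support of the prior, so $\sqrt{\pi_o}$ is Lipschitz with compact support. Apply Hardy's inequality to it, with $\xi_0$ equal to the first $p$ coordinates of $u_k$. Summing over $o$ and averaging over the seed gives
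$$\mathbb E\frac1{e_k}\le\frac{2(40p^2+3\lambda k)}{(p-2)^2}\le\frac{720}{\kappa_k},\qquad\kappa_k=\frac1{1+\lambda k/p^2}.$$
Let $\Sigma=\sum_{k<K}\kappa_k$. Since $\gamma\le m^{-8}$,
$$\Sigma\ge\frac{p^2}\lambda\log\Big(1+\frac{\lambda K}{p^2}\Big)\ge\frac{p^2}{4\lambda}\log\frac1\gamma .$$
By Markov's inequality, $\sum_{k<K}\kappa_k^2/e_k\le7200\,\Sigma$ with probability at least $0.9$. On this event, Cauchy–Schwarz yields
$$\zeta(K)=\sum_{k<K}e_k\ge\frac{\Sigma}{7200}\ge\frac J\lambda. \tag{15}$$

*Realizing the readings by a barrier.* Let $R_1,R_2,\dots$ be the points of $\Pi$ in $[0,J/\lambda]$. By Chebyshev's inequality, there are at least $J/2$ of them with probability at least $0.9$. The expected number of pairs within distance $2$ is at most $2J\lambda\le0.1$. Thus, with probability at least $0.7$, there are at least $J/2$ points, they are more than $2$ apart, and (15) holds.

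For any such separated configuration, define
$$h(s,y)=d+\theta s-\sum_j\min\Big\{1,\ \tfrac12\big(s-y^\top u^\star-R_j\big)_+\Big\}.$$
The ramps do not overlap, so $\|\nabla h\|\le\theta+1/\sqrt2\le1$. Also $\nabla h^\top(1,u^\star)=\theta$ almost everywhere, and $h(0)=d$. While $\zeta\le J/\lambda$, the readings of the experiment differ from $h$ by at most $1\le\rho$. They are therefore admissible up to the first time at which $\zeta=J/\lambda$, and we may use exact readings afterwards. On the event above, this time is at most $K$, and at that time
$$h\le d+\theta K-(J/2-1)\le d+4-J/2<0 .$$
By averaging, some fixed admissible instance makes the controller unsafe with probability at least $0.7$. Clearance at confidence $1/2$ therefore requires $d\ge J/4$ in units of $\rho/2$, which proves the theorem. □
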